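# Sharp Spectral Error Bounds for Privacy Preserving Randomized Gossip via Controlled Noise Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gossip algorithm of Hanzely, Konečný, Loizou, Richtárik and Grishchenko, which masks private values with noise that is later withdrawn. Its known error bound lets all noise decay at one rate, set by the algebraic connectivity. We prove upper and lower bounds, valid on every connected graph and at every iteration, in which each Laplacian eigenvalue has its own rate. For equal noise levels on any graph, and for arbitrary noise on vertex-transitive graphs, the bounds match up to absolute constants in the prefactor and the exponents. The exponents of the slow modes are asymptotically exact. In general the bounds match up to a rearrangement of the noise, which cannot be dropped. On a cycle with $n$ nodes, the earlier noise term is too large by a factor of order $n^3$ at the relaxation time.

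## 1 Introduction

This paper concerns the average consensus (AC) problem on a simple connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge3$ nodes and $m$ edges. Node $i$ has degree $d_i$ and holds a private number $c_i$. Talking only to their neighbours, the nodes must all learn $\bar c=\frac1n\sum_i c_i$.

Standard randomized gossip [6] repeatedly averages the values at the ends of a random edge. In the private variant of Hanzely et al. [1], an active node first withdraws its previous noise and inserts a smaller one. Our aim is to determine how much error this noise causes after any given number of iterations. We leave the algorithm unchanged and make no formal privacy claim.

### 1.1 Related Work on Private Gossip and Its Convergence Rate

Self-cancelling noise was introduced for synchronous consensus in [4, 5]. The asynchronous method is analysed in [1, 2, 3], and we know of no later improvement of that analysis. Other gossip protocols, with formal privacy guarantees, appear in [8, 9]. The stationary error of consensus under persistent noise is studied in [15, 16].

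Without noise, the standard mean square bound on general graphs uses only the spectral gap [6, 7]. Finer results assume more structure. Berthier, Bach and Gaillard [10] obtain polynomial rates under a spectral dimension hypothesis. Caputo, Quattropani and Sau [12] find the $L^2$ mixing time on random regular graphs. For degrees above 10 it exceeds that of the random walk, so the Laplacian eigenvalues do need a correction.

The closest result to ours is Sau's sharp gradient estimate on discrete tori [11]. It controls the continuous-time version of the quantity $g_s$ in Theorem 3, which we bound on all graphs.

Our correction uses the largest effective resistance of an edge, a parameter that also appears in [13, 14]. We borrow the dual viewpoint from [18], the second moment operator from [6, 17], and the expansion around the heat flow from [11].

### 1.2 Main Contributions

We first show that the error due to noise is exactly a convolution of the noise variances with the response of standard gossip to a perturbation across one edge (Lemma 5).

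We then compare these responses with the Laplacian heat kernel on an arbitrary graph. Theorem 2 does this for all choices of the noise parameters. Theorem 3 gives a sharper comparison for equal noise levels or vertex-transitive graphs. These two comparisons are the main new results. Corollary 4 turns the second into a closed form for the family of parameters proposed in [1].

Proofs are in the Appendix. The constants are not optimized.

## 2 Technical Preliminaries

**Primal and Dual Problems.** For $e=(i,j)$, let $b_e\in\mathbb R^n$ have entry $1$ at $i$, entry $-1$ at $j$ and zeros elsewhere. Let $\mathbf A$ have rows $b_e^\top$. The vector $x^*=\bar c\mathbf 1$ minimizes $\frac12\|x-c\|^2$ subject to $\mathbf Ax=0$. The dual problem is to maximize
$$D(y)=-(\mathbf Ac)^\top y-\tfrac12\|\mathbf A^\top y\|^2 .$$
If $y^*$ is a maximizer, completing the square gives
$$D(y^*)-D(y)=\tfrac12\|c+\mathbf A^\top y-x^*\|^2. \tag{1}$$

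**Randomized Gossip Setup: Spectrum and Resistance.** Averaging along $e$ is the orthogonal projection $W_e=I-\frac12b_eb_e^\top$. The Laplacian is $L=\sum_eb_eb_e^\top$, and the mean of $W_e$ is $\bar W=I-\frac{L}{2m}$. Inverses, traces and spectral projections are taken on $\mathbf 1^\perp$. On this space $L$ has orthonormal eigenvectors $u_j$ with eigenvalues
$$0<\alpha=\lambda_1\le\dots\le\lambda_{n-1}\le n,\qquad \textstyle\sum_j\lambda_j=2m .$$
Put $\rho=1-\frac{\alpha}{2m}$.

**Definition 1.** Let $R=\max_e b_e^\top L^{-1}b_e$ be the largest effective resistance of an edge. The *effective eigenvalues* of $\mathcal G$ are
$$\mu_j=\max\Big\{\frac{\lambda_j}{1+R\lambda_j},\ \frac{\lambda_j}{3}\Big\}.$$

The edge resistances sum to $n-1$, so $R\ge1/m$ and $\mu_j\le m$. Also $\frac{\lambda_j}{2m}\le\frac34$, and $1-x\ge\exp(-2x)$ on $[0,\frac34]$. Hence
$$\big(1-\tfrac{\lambda_j}{2m}\big)^2\ge\exp(-2\lambda_j/m). \tag{2}$$

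For nonnegative $\nu,\beta\in\mathbb R^{\mathcal E}$, write
$$\langle\nu,\beta\rangle_\downarrow=\max_\pi\sum_e\nu_{\pi(e)}\beta_e ,$$
where $\pi$ ranges over permutations of $\mathcal E$. This is the inner product after both vectors are sorted. It equals $\langle\nu,\beta\rangle$ if either vector is constant.

## 3 Two-Sided Bounds for Controlled Noise Insertion

We recall the method of [1], writing $\eta_i^t$ for the noise of node $i$ that has not yet been withdrawn.

> **Algorithm 1** ([1]).
> **Input:** $c\in\mathbb R^n$, and $\sigma_i\ge0$, $\phi_i\in[0,1)$ for each node.
> **Initialize:** $x^0=c$, $\eta^0=0$, and all counters $t_i=0$.
> **For** $t=0,\dots,k-1$:
> 1. Draw an edge $e_t$ uniformly at random.
> 2. Each endpoint $i$ draws an independent $v\sim N(0,\sigma_i^2)$, sets $\eta_i^{t+1}=\phi_i^{t_i}v$ and increments $t_i$. Every other node keeps $\eta_l^{t+1}=\eta_l^t$.
> 3. Set $x^{t+1}=W_{e_t}(x^t+\eta^{t+1}-\eta^t)$.

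Here $0^0=1$. The dual iterates start at $y^0=0$, and step $t$ subtracts $\frac12b_{e_t}^\top(x^t+\eta^{t+1}-\eta^t)$ from coordinate $e_t$. Thus $c+\mathbf A^\top y^t=x^t-\eta^t$. Although this differs from $x^t$, Lemma 5 shows that
$$\mathbb E[D(y^*)-D(y^k)]=\tfrac12\mathbb E\|x^k-x^*\|^2=S_k+N_k .$$
Here $S_k$ is the error of standard gossip started at $c$. The *noise cost* $N_k\ge0$ does not depend on $c$.

Assume that some $\sigma_i>0$, and define
$$q_i=1-\frac{d_i}{m}(1-\phi_i^2),\qquad \psi^t=\frac{\sum_id_i\sigma_i^2q_i^t}{\sum_id_i\sigma_i^2}.$$
The main theorem of [1] is the sum of the two bounds
$$S_k\le\rho^k\big(D(y^*)-D(y^0)\big),\qquad N_k\le\frac{\sum_i d_i\sigma_i^2}{4m}\sum_{t=1}^k\rho^{k-t}\psi^{t-1}. \tag{3}$$
It is printed there with $\psi^t$ in place of $\psi^{t-1}$. The shift is needed, because the second inequality in (3) is an equality at $k=1$.

Our first theorem covers every graph and every choice of parameters.

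**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For an edge $e=(i,i')$ define*
$$\nu_e^t=\sigma_i^2q_i^t+\sigma_{i'}^2q_{i'}^t,\qquad \zeta_e^t=(b_e^\top\bar W^tc)^2,$$
$$f_e^s=\sum_j(b_e^\top u_j)^2\Big(1-\frac{\lambda_j}{2m}\Big)^{2s},\qquad F_e^s=\sum_j(b_e^\top u_j)^2\exp\Big(-(1-\varepsilon)\frac{\mu_js}{m}\Big).$$
*Then, with $C=2500$, for all $k\ge1$,*
$$\mathbb E[D(y^*)-D(y^k)]\le\frac12\|\bar W^kc-x^*\|^2+\frac{C}{\varepsilon^3m}\sum_{t=1}^k\langle\nu^{t-1}+\zeta^{t-1},F^{k-t}\rangle_\downarrow . \tag{4}$$
*Moreover, $S_k\ge\frac12\|\bar W^kc-x^*\|^2$ and*
$$\frac1{8m}\sum_{t=1}^k\langle\nu^{t-1},f^{k-t}\rangle\ \le\ N_k\ \le\ \frac{C}{\varepsilon^3m}\sum_{t=1}^k\langle\nu^{t-1},F^{k-t}\rangle_\downarrow . \tag{5}$$

For $\varepsilon=\frac12$, inequality (2) gives $F^{12s}\le f^s$. The two sides of (5) therefore differ by an absolute constant, a bounded change of time scale in the kernel, and sorting. Section 4 shows that the sorting cannot be removed. The proof also allows each summand on the right of (5) to be replaced by the corresponding summand of (3) when that one is smaller.

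In two natural cases, both the sorting and the loss $\varepsilon$ disappear.

**Theorem 3.** *Let $\rho_j=\min\{\rho,1-\mu_j/m\}$. Every graph $\mathcal G$ has a sequence $(g_s)_{s\ge0}$, depending only on $\mathcal G$, with*
$$\sum_j\frac{\lambda_j}{2m}\Big(1-\frac{\lambda_j}{2m}\Big)^{2s}\ \le\ g_s\ \le\ \min\Big\{\rho^s,\ 64\sum_j\frac{\lambda_j}{2m}\rho_j^{\,s}\Big\} \tag{6}$$
*and the following property. If $\sigma_i$ and $q_i$ do not depend on $i$, or if $\mathcal G$ is vertex-transitive, then for all $k\ge1$*
$$\mathbb E[D(y^*)-D(y^k)]=S_k+\frac{\sum_i d_i\sigma_i^2}{4m}\sum_{t=1}^kg_{k-t}\,\psi^{t-1}. \tag{7}$$

So the factor $\rho^{k-t}$ in (3) should be replaced by a mixture of rates, in which the slowest mode has weight only $\alpha/2m$. For each $j$, the exponents in the two sums of (6) agree within a factor 6. They agree within a factor $1+O(R\lambda_j)$ when $R\lambda_j$ is small.

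The decay rates proposed in [1] make all $q_i$ equal. This leads to a closed form.

**Corollary 4.** *Let $\sigma_i=\sigma$ and $\phi_i=\sqrt{1-\gamma/d_i}$, where $0<\gamma\le d_{\min}$. Put*
$$\Phi_k(\theta)=\sigma^2\sum_j\min\Big\{\frac{\lambda_jk}{m},\,1,\,\frac{\lambda_j}{\gamma}\Big\}\exp\Big(-\theta\min\{\lambda_j,\gamma\}\frac km\Big).$$
*Then on every graph and for all $k\ge1$,*
$$\tfrac1{10}\,\Phi_k(2)\le N_k\le160\,\Phi_k(\tfrac16). \tag{8}$$
*If $\gamma<\mu_1$, then also*
$$\frac{n-1}{4}(1-\rho^{2k})\ \le\ \frac{N_k}{\sigma^2(1-\gamma/m)^k}\ \le\ 16\sum_j\frac{\lambda_j}{\mu_j-\gamma}. \tag{9}$$

Consider the choice $\gamma=\alpha/2$ singled out in [1], on a graph with $\alpha R\le\frac12$. Then $\mu_j\ge2\alpha/3$, so $\mu_j-\gamma\ge\mu_j/4\ge\lambda_j/12$. By (9), $N_k$ has order exactly $\sigma^2n\rho^k$ for $k\ge m/\alpha$. The bound in [1] has order $\sigma^2k\rho^k$.

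## 4 Examples

We give two analytic examples in place of simulations.

**The cycle.** This is one of the test networks of [1]. Let $\sigma_i=\sigma$ and $\phi_i=\phi$, with $\phi$ fixed and $n$ large. We write $\asymp$ for equality up to factors depending only on $\phi$.

Here $m=n$ and $R<1$. The eigenvalues are $4\sin^2(\pi l/n)\asymp l^2/n^2$ for $1\le l\le n/2$, each of multiplicity one or two. For $l=1$, the decay factors in (6) are $\exp(-(\alpha+O(\alpha^2))s/n)$, and $\alpha^2s/n=O(1)$ when $s\le n^5$. For $l\ge2$ we have $\lambda\ge3.5\alpha$, so $\mu-\alpha\ge\lambda/21$.

Together with (2), this bounds $g_s$ above and below, for $s\le n^5$, by constant multiples of
$$\exp(-\alpha s/n)\,n^{-3}\sum_{l\le n/2}l^2\exp\big(-\theta(l^2-1)s/n^3\big),$$
with a different constant $\theta>0$ on each side. Therefore
$$g_s\asymp G(s):=\big((1+s/n)^{-3/2}+n^{-3}\big)\exp(-\alpha s/n),$$
in agreement with [11].

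For $1\le t\le k$ we have $1\le G(k-t)/G(k)\le(1+t/n)^{3/2}\exp(\alpha t/n)$. Since $\psi^t=(1-2(1-\phi^2)/n)^t$, formula (7) gives
$$N_k\asymp\sigma^2\big(n\tau^{-3/2}+n^{-2}\big)\exp(-\alpha\tau),\qquad \tau=k/n\in[1,n^4].$$
In this range the noise term of (3) has order $\sigma^2n\exp(-\alpha\tau/2)$. At $k=n^3$ it has order $\sigma^2n$, while the true cost has order $\sigma^2/n^2$.

**Sorting is necessary.** Take two stars with $r>2$ nodes each. Join their centres to a new node $o$, and attach a leaf $i$ to $o$ by an edge $e$. If $x$ vanishes at both centres, then
$$x^\top Lx=\sum_{\text{star leaves }l}x_l^2+2x_o^2+(x_i-x_o)^2\ge\tfrac12\|x\|^2 .$$
By the min-max principle, $\lambda_2\ge\frac12$. The vector equal to $1$ on one star, $-1$ on the other and $0$ elsewhere has Rayleigh quotient $1/r$. Hence $\alpha\le1/r$, and $u_1$ changes sign when the stars are swapped. So $u_1$ vanishes at $o$ and $i$, and by the display it does not vanish at the centres.

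Let only node $i$ insert noise, with $\phi_i=0$, so that $q_i=1-1/m$. Since $b_e\perp u_1$, the unsorted sum $\sum_t\langle\nu^{t-1},F^{k-t}\rangle$ decays exponentially in $k/m$, at a rate bounded below independently of $r$.

However, averaging along an edge from $o$ to a centre gives $b_e$ a nonzero component along $u_1$. Lemma 5, Jensen's inequality and (2) then give $N_k\ge\kappa\exp(-2k/(rm))$, with $\kappa>0$ independent of $k$. For large $r$, the upper bound in (5) thus fails without sorting, even if all $\mu_j$ are divided by a fixed constant.

## Appendix: Proofs

### A.1 An Exact Formula for the Error

We work with symmetric operators on $\mathbf 1^\perp$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. Define
$$\mathcal TX=\frac1m\sum_eW_eXW_e .$$
This map preserves positive semidefiniteness. It is an average of orthogonal projections, so it is self-adjoint with spectrum in $[0,1]$. The *response* of edge $e$ is
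$$h_e^s=\mathbb E\|W_{e_{s-1}}\cdots W_{e_0}b_e\|^2=\operatorname{tr}\mathcal T^s(b_eb_e^\top)=b_e^\top(\mathcal T^sI)b_e .$$
It is nonincreasing in $s$. Jensen's inequality and $\mathcal TI=\bar W\preceq\rho I$ give
$$f_e^s=\|\bar W^sb_e\|^2\le h_e^s\le2\rho^s. \tag{10}$$

**Lemma 5.** *We have $\mathbb E[D(y^*)-D(y^k)]=\frac12\mathbb E\|x^k-x^*\|^2=S_k+N_k$, where*
$$N_k=\frac1{8m}\sum_{t=1}^k\langle\nu^{t-1},h^{k-t}\rangle. \tag{11}$$
*Moreover,*
$$0\le S_k-\tfrac12\|\bar W^kc-x^*\|^2\le\frac1{8m}\sum_{t=1}^k\langle\zeta^{t-1},h^{k-t}\rangle. \tag{12}$$

*Proof.* Put $z^t=x^t-\eta^t-x^*$. By (1), the dual error is $\frac12\|z^k\|^2$. The update reads
$$z^{t+1}=W_{e_t}z^t-\tfrac12\xi_tb_{e_t},\qquad \xi_t=b_{e_t}^\top\eta^{t+1}.$$
Each $\xi_t$ involves only the two samples drawn at step $t$. Given the edge sequence, the $\xi_t$ are therefore independent and centred. For $e_t=(i,i')$, the conditional variance is $\sigma_i^2\phi_i^{2t_i}+\sigma_{i'}^2\phi_{i'}^{2t_{i'}}$.

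Just before step $t$, the counter $t_i$ is Binomial$(t,d_i/m)$ and independent of $e_t,e_{t+1},\dots$. In particular $\mathbb E\phi_i^{2t_i}=q_i^t$. Unrolling the recursion gives
$$\mathbb E\|z^k\|^2=2S_k+\frac1{4m}\sum_{t=0}^{k-1}\sum_e\nu_e^th_e^{k-1-t},$$
which is (11).

Next,
$$\|x^k-x^*\|^2-\|z^k\|^2=\sum_i\eta_i^k(2z_i^k+\eta_i^k).$$
Condition on the edge sequence. If $i$ has never been active, its term is zero. Otherwise let $t$ be its last active step, with $e_t=(i,i')$. Then $\eta_i^k=\eta_i^{t+1}$ and
$$2z_i^k+\eta_i^k=z_i^t+z_{i'}^t+\eta_{i'}^{t+1}.$$
The right side is independent of the centred variable $\eta_i^{t+1}$. So every term has mean zero, and the primal and dual errors agree in expectation.

Finally, put $\bar z^t=\bar W^tc-x^*$. For a uniform edge $e$, the covariance $V_t$ of $W_e\bar z^t$ equals that of $\frac12(b_e^\top\bar z^t)b_e$. Hence
$$\mathcal T(\bar z^t\bar z^{t\top})=\bar z^{t+1}\bar z^{t+1\top}+V_t,\qquad 0\preceq V_t\preceq\frac1{4m}\sum_e\zeta_e^tb_eb_e^\top .$$
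Iterating gives $2S_k=\operatorname{tr}\mathcal T^k(\bar z^0\bar z^{0\top})=\|\bar z^k\|^2+\sum_{t=1}^k\operatorname{tr}\mathcal T^{k-t}V_{t-1}$, and (12) follows. ∎

Since $\sum_e\nu_e^t=\psi^t\sum_id_i\sigma_i^2$, equations (10) and (11) recover the noise bound in (3) term by term.

### A.2 Separating the Heat Flow

Expanding $W_eXW_e$ shows that $\mathcal L:=m(\mathrm{Id}-\mathcal T)$ equals $\mathcal L_0-\mathcal K$, where
$$\mathcal L_0X=\tfrac12(LX+XL),\qquad \mathcal KX=\tfrac14\sum_e(b_e^\top Xb_e)\,b_eb_e^\top .$$
We have $\mathcal LI=L/2$. With $U_\tau=\exp(-\tau L/2)$, we have $\exp(-\tau\mathcal L_0)X=U_\tau XU_\tau$. The inequality $(b_e^\top Xb_e)^2\le2\|Xb_e\|^2$ gives
$$\alpha\langle X,X\rangle\le\sum_e\|Xb_e\|^2=\langle X,\mathcal L_0X\rangle\le2\langle X,\mathcal LX\rangle. \tag{13}$$
So the spectrum of $\mathcal L$ lies in $[\alpha/2,m]$.

Both theorems rest on the following estimate.

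**Lemma 6.** *Let $a\ge0$, and let $H$ be a spectral projection of $L$ onto eigenvalues $\lambda_j$ that all satisfy $\mu_j\ge a$. Then*
$$\frac14\sum_{p\ge0}a^p\max_e\,b_e^\top L^{-p}Hb_e\le\frac34 .$$

*Proof.* Assume $H\neq0$. Let $\Lambda$ be the smallest eigenvalue of $L$ on its range, and put $R'=\min\{R,2/\Lambda\}$. Then $b_e^\top Hb_e\le2$, and $b_e^\top L^{-p}Hb_e\le R'\Lambda^{1-p}$ for $p\ge1$. The hypothesis says $a\le(1/\Lambda+R')^{-1}$. Hence $a<\Lambda$ and $aR'\le1-a/\Lambda$. The sum is at most
$$\frac12+\frac14\cdot\frac{aR'}{1-a/\Lambda}\le\frac34 .\qquad∎$$

### A.3 Proof of Theorem 2

The lower bounds follow from (10) and Lemma 5. For the upper bounds, fix any $\nu\ge0$ and write $|\beta|=\langle\nu,\beta\rangle_\downarrow$. This functional is monotone, positively homogeneous, subadditive and permutation invariant. By Lemma 5, it suffices to prove
$$|h^s|\le20000\,\varepsilon^{-3}|F^s|. \tag{14}$$
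Since $h^0=F^0$, assume $s\ge1$. Put $\tau=s/m$ and $\delta=\varepsilon/2$.

*Step 1: expansion in continuous time.* Let $\hat h_e=\operatorname{tr}\exp(-\tau\mathcal L)(b_eb_e^\top)$. Then $\hat h_e=\mathbb Eh_e^Z$, where $Z$ is Poisson with mean $s$. A Poisson variable with integer mean $s$ satisfies $\mathbb P(Z\le s)\ge\frac12$ [19]. Monotonicity of the responses gives $h^s\le2\hat h$.

For spectral projections $Q_0,\dots,Q_r$ of $L$, define a vector $J(Q_0,\dots,Q_r)$ by
$$J_{e_0}(Q_0,\dots,Q_r)=\sum_{e_1,\dots,e_r}\int\prod_{i=0}^{r-1}\tfrac14\big(b_{e_{i+1}}^\top Q_iU_{\tau_i}b_{e_i}\big)^2\;\|Q_rU_{\tau_r}b_{e_r}\|^2\,d\tau_0\cdots d\tau_{r-1}.$$
The integral is over $\tau_i\ge0$ with $\tau_0+\dots+\tau_r=\tau$. Iterating Duhamel's formula for $\mathcal L=\mathcal L_0-\mathcal K$ gives
$$\hat h=\sum_{r\ge0}J^{(r)},\qquad J^{(r)}=J(I,\dots,I)\ \text{ with $r+1$ arguments.}$$
Each $J_e$ is the squared $L^2$ norm of a function $\Psi_e$ that is multilinear in $Q_0,\dots,Q_r$. Therefore
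$$|J|^{1/2}=\max_\pi\Big(\sum_e\nu_{\pi(e)}\|\Psi_e\|^2\Big)^{1/2}$$
is a seminorm of the family $(\Psi_e)_e$.

*Step 2: splitting by the slowest band.* For $l=0,1,\dots$, let $B_l$ project onto the $u_j$ with $l\le\tau\mu_j<l+1$. Let $H_l=\sum_{l'\ge l}B_{l'}$.

Expand each argument of $J^{(r)}$ as $I=\sum_lB_l$. Group the terms by the smallest band $l$ that occurs and the first position $i$ where it occurs. The triangle inequality gives
$$|J^{(r)}|^{1/2}\le\sum_{l\ge0}\sum_{i=0}^r|J^{r,l,i}|^{1/2},\qquad J^{r,l,i}=J(\underbrace{H_{l+1},\dots,H_{l+1}}_{i},B_l,\underbrace{H_l,\dots,H_l}_{r-i}). \tag{15}$$

*Step 3: bounding one term.* Fix $l$ and set $a=(1-\delta)l/\tau$. For $Q\in\{B_l,H_l,H_{l+1}\}$ define
$$\beta_Q(e)=\|Qb_e\|^2\le2,\qquad M_Q(e,e')=\frac14\int_0^\infty\exp(aw)\,(b_{e'}^\top QU_wb_e)^2\,dw .$$
The matrix $M_Q$ is symmetric with nonnegative entries. Since $\sum_{e'}b_{e'}b_{e'}^\top=L$, its row sums are
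$$\sum_{e'}M_Q(e,e')=\frac14\sum_{j:\,Qu_j=u_j}\frac{\lambda_j}{\lambda_j-a}(b_e^\top u_j)^2=\frac14\sum_{p\ge0}a^p\,b_e^\top L^{-p}Qb_e .$$
By Lemma 6 these are at most $\frac34$. They are also at most $\beta_Q(e)/(4\delta)$, because $a\le(1-\delta)\lambda_j$ on the range of $Q$.

Adding a nonnegative diagonal matrix to $\frac43M_Q$ makes it doubly stochastic. By Birkhoff's theorem, the result is a convex combination of permutation matrices. Hence
$$|M_Q\beta|\le\tfrac34|\beta|\qquad\text{for all }\beta\ge0. \tag{16}$$

Now insert $1=\exp(-a\tau)\prod_{i=0}^r\exp(a\tau_i)$ into the integral defining $J$. Use $\exp(a\tau_r)\|Q_rU_{\tau_r}b_e\|^2\le\beta_{Q_r}(e)$, and extend the remaining integrals to $[0,\infty)$. When each $Q_i$ is one of the three projections above, this gives the entrywise bound
$$J(Q_0,\dots,Q_r)\le\exp(-a\tau)\,M_{Q_0}\cdots M_{Q_{r-1}}\beta_{Q_r}.$$
For $i<r$, the two row sum bounds give
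$$M_{B_l}M_{H_l}^{\,r-i-1}\beta_{H_l}\le2\big(\tfrac34\big)^{r-i-1}\frac{\beta_{B_l}}{4\delta}\le\frac1\delta\big(\tfrac34\big)^{r-i}\beta_{B_l}.$$
For $i=r$, the corresponding vector is $\beta_{B_l}$ itself, which obeys the same final bound. Applying (16) to the first $i$ factors yields
$$|J^{r,l,i}|\le\frac1\delta\big(\tfrac34\big)^r\exp\big(-(1-\delta)l\big)\,|\beta_{B_l}|. \tag{17}$$

*Step 4: summation.* The definition of $F^s$ gives $\beta_{B_l}\le\exp((1-2\delta)(l+1))F^s$. Therefore
$$\sum_{l\ge0}\exp\Big(-\frac{(1-\delta)l}2\Big)|\beta_{B_l}|^{1/2}\le\frac{\exp(\frac12-\delta)}{1-\exp(-\delta/2)}\,|F^s|^{1/2}\le\frac{2\exp(\frac12)}{\delta}\,|F^s|^{1/2}.$$
With (15) and (17), this gives
$$|J^{(r)}|\le4\exp(1)\,\delta^{-3}(r+1)^2\big(\tfrac34\big)^r|F^s| .$$
Since $\sum_{r\ge0}(r+1)^2(\frac34)^r=112$ and $\delta^{-3}=8\varepsilon^{-3}$, we conclude that
$$|h^s|\le2\sum_r|J^{(r)}|\le7168\exp(1)\,\varepsilon^{-3}|F^s| .$$
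This implies (14). ∎

### A.4 Proof of Theorem 3

Define
$$g_s=\frac1{2m}\sum_eh_e^s=\frac1{2m}\langle L,\mathcal T^sI\rangle .$$
If $\sigma_i$ and $q_i$ do not depend on $i$, then $\nu^t$ is constant and (11) gives (7). If $\mathcal G$ is vertex-transitive, then $\sum_{e\ni i}h_e^s$ is the same at every node, so it equals $2d_ig_s$. Again (11) gives (7).

The lower bound in (6) and the bound $g_s\le\rho^s$ follow from (10). It remains to prove the bound with constant 64.

For $a\ge0$, let $\mathcal S_a$ be the span of the eigenvectors of $\mathcal L$ with eigenvalue at most $a$. Let $Y_a$ be the orthogonal projection of $I$ onto $\mathcal S_a$. Define a measure $\omega$, supported in $[\alpha/2,m]$, by $\omega([0,a])=\langle Y_a,\mathcal LY_a\rangle$. Since $L=2\mathcal LI$,
$$g_s=\frac1m\int\Big(1-\frac am\Big)^s\omega(da). \tag{18}$$
We claim that for every $a\ge0$,
$$\omega([0,a])\le32\sum_{j:\,\mu_j\le a}\lambda_j. \tag{19}$$

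Fix $a$. Let $P$ project onto the $u_j$ with $\mu_j\le a$, and put $H=I-P$. Define
$$\|X\|_*=\sum_e|b_e^\top Xb_e|,\qquad \Gamma=\max\{\|X\|_*:\ X\in\mathcal S_a,\ \langle X,\mathcal LX\rangle\le1\}.$$
The maximum exists by (13). Let $X$ attain it. We bound $X-HXH$ and $HXH$ separately.

*Step 1: the part involving slow modes.* We have
$$b_e^\top(X-HXH)b_e=(Pb_e)^\top Xb_e+(Pb_e)^\top XHb_e .$$
Here $\sum_e\|Pb_e\|^2=\operatorname{tr}(PL)$. By $HLH\preceq L$ and (13),
$$\sum_e\|XHb_e\|^2\le\sum_e\|Xb_e\|^2\le2 .$$
The Cauchy–Schwarz inequality gives
$$\|X-HXH\|_*\le2\sqrt{2\operatorname{tr}(PL)}. \tag{20}$$

*Step 2: the fast part.* We show that $\|HXH\|_*\le\frac34\Gamma$, which is trivial if $H=0$. The map $\mathcal HY=HYH$ commutes with $\mathcal L_0$. So $\mathcal L_0=\mathcal K+\mathcal L$ gives
$$\mathcal H=\mathcal L_0^{-1}\mathcal H\mathcal K+\mathcal L_0^{-1}\mathcal H\mathcal L .$$
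We iterate this identity, as in the series solution of Sylvester's equation [20]:
$$\mathcal HX=\sum_{p\ge0}\mathcal L_0^{-p-1}\mathcal H\mathcal K\mathcal L^pX. \tag{21}$$
To justify convergence, let $\Lambda>a$ be the smallest eigenvalue of $L$ on the range of $H$. The remainder $\mathcal L_0^{-p}\mathcal H\mathcal L^pX$ has Frobenius norm at most $(a/\Lambda)^p$ times that of $X$.

The map $\mathcal L_0^{-1}Y=\int_0^\infty U_wYU_w\,dw$ preserves positive semidefiniteness. Hence $Z_{p,e}=\mathcal L_0^{-p-1}\mathcal H(b_eb_e^\top)$ is positive semidefinite. By self-adjointness and $\mathcal L_0^{-p-1}L=L^{-p}$,
$$\|Z_{p,e}\|_*=\langle L,Z_{p,e}\rangle=b_e^\top L^{-p}Hb_e .$$
The $p$-th term of (21) equals $\frac14\sum_e\big(b_e^\top(\mathcal L^pX)b_e\big)Z_{p,e}$. Moreover, $\mathcal L^pX\in\mathcal S_a$ and $\langle\mathcal L^pX,\mathcal L^{p+1}X\rangle\le a^{2p}$, so $\|\mathcal L^pX\|_*\le a^p\Gamma$. Lemma 6 now gives
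$$\|HXH\|_*\le\frac\Gamma4\sum_{p\ge0}a^p\max_e\,b_e^\top L^{-p}Hb_e\le\frac34\Gamma. \tag{22}$$

*Step 3: conclusion.* Adding (20) and (22) gives $\Gamma\le\frac34\Gamma+2\sqrt{2\operatorname{tr}(PL)}$, so $\Gamma^2\le128\operatorname{tr}(PL)$. On the other hand,
$$\omega([0,a])=\langle Y_a,\mathcal LI\rangle=\frac12\sum_eb_e^\top Y_ab_e\le\frac\Gamma2\sqrt{\omega([0,a])}.$$
Thus $\omega([0,a])\le\Gamma^2/4$, which proves (19).

For $s\ge1$, integrate (18) by parts and apply (19):
$$g_s=\frac1m\int_{\alpha/2}^m\frac sm\Big(1-\frac am\Big)^{s-1}\omega([0,a])\,da\le\frac{32}m\sum_j\lambda_j\Big(1-\frac{\max\{\mu_j,\alpha/2\}}m\Big)^s .$$
This is the required bound. The case $s=0$ holds because $g_0=1$. ∎

### A.5 Proof of Corollary 4

All $q_i$ equal $q=1-\gamma/m$. Theorem 3 gives
$$\frac{\sigma^2}4\sum_j\frac{\lambda_j}m\sum_{s=0}^{k-1}q^{k-1-s}\Big(1-\frac{\lambda_j}{2m}\Big)^{2s}\le N_k\le16\sigma^2\sum_j\frac{\lambda_j}m\sum_{s=0}^{k-1}q^{k-1-s}\Big(1-\frac{\mu_j}m\Big)^s. \tag{23}$$
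Fix $j$. Put $x=\min\{\lambda_j,\gamma\}/m$ and $y=\max\{\lambda_j,\gamma\}/m\le\frac32$, and let
$$E(\theta)=\sum_{s=0}^{k-1}\exp\big(-\theta(ys+x(k-1-s))\big).$$
Since $\gamma/m\le2/n\le\frac23$, we have $q\ge\exp(-2\gamma/m)$. By (2), the inner sum on the left of (23) is at least $E(2)$. Since $\mu_j\ge\lambda_j/3$, the inner sum on the right is at most $E(\frac13)$.

For the lower bound,
$$E(2)\ge\exp(-2xk)\int_0^k\exp(-2yw)\,dw\ge\tfrac25\exp(-2xk)\min\{k,1/y\}.$$
For the upper bound, $ys+x(k-1-s)$ is at least $ys$ and at least $x(k-1)$, so it is at least their mean. Therefore
$$E(\tfrac13)\le\exp\big(-x(k-1)/6\big)\min\{k,1+6/y\}\le10\exp(-xk/6)\min\{k,1/y\}.$$
Since $\frac{\lambda_j}m\min\{k,1/y\}=\min\{\lambda_jk/m,1,\lambda_j/\gamma\}$, this proves (8).

If $\gamma<\mu_1$, the inner sum on the right of (23) is a geometric sum bounded by $mq^k/(\mu_j-\gamma)$. This gives the upper bound in (9). For the lower bound, use $q^{k-1-s}\ge q^k$ and, with $w=1-\frac{\lambda_j}{2m}\le\rho$,
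$$\frac{\lambda_j}m\sum_{s=0}^{k-1}w^{2s}=\frac{2(1-w^{2k})}{1+w}\ge1-\rho^{2k}.\qquad∎$$
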